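# APPROACHABILITY FOR NONCOMMUTING PAYOFFS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell [5] determined how far each player of a repeated finite game can steer the average of vector payoffs toward a convex set. His answer depends on one function, the value $v(u)$ of the game with payoffs projected on the direction $u$. Hou [9] and Spinat [13] characterized all approachable closed sets, and Vieille [15] proved Blackwell's conjecture that every set is weakly approachable or weakly excludable. These results are laws of large numbers for games.

When the outcomes of successive plays are linear maps, to be composed rather than added, the law of large numbers is the theorem of Furstenberg and Kesten [8]. The place of the average is then taken by the growth rates of the singular values, that is, by the Lyapunov spectrum. We ask how far two opponents can steer this vector. The difficulty is that the contribution of a play depends on all the plays before it, and that later plays can undo earlier ones.

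For an invertible real $N\times N$ matrix $A$, let $\kappa(A)$ be the vector of logarithms of its singular values in decreasing order. It lies in the cone
$$C=\{x:\ x_1\ge\cdots\ge x_N\}.$$
Put $\ell(A)=\max(\log\|A\|,\log\|A^{-1}\|)$. Let $M=\|m(i,j)\|$ be an $r\times s$ array of probability distributions on the invertible matrices. We assume throughout that $\int\ell^2\,dm(i,j)<\infty$. At the $n$th play I and II independently choose $i$ and $j$, a payoff $A_n$ is drawn from $m(i,j)$, and both players see it. A strategy, $f$ for I or $g$ for II, is a Borel rule assigning a mixed choice to each finite sequence of payoffs. Write
$$X_n=A_n\cdots A_1,\qquad z_n=\kappa(X_n)/n .$$

Let $S\subset C$ be nonempty and closed, and let $\delta_n$ be the distance from $z_n$ to $S$. Following [5], we call $S$

- *approachable* if I has a strategy for which, for each $\epsilon>0$, $\operatorname{Prob}\{\sup_{n\ge n_0}\delta_n\ge\epsilon\}\to0$ as $n_0\to\infty$, uniformly in $g$;
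- *excludable* if II has a strategy for which, for some $d>0$, $\operatorname{Prob}\{\inf_{n\ge n_0}\delta_n<d\}\to0$, uniformly in $f$;
- *weakly approachable* if I has strategies, one for each $n$, for which $\operatorname{Prob}\{\delta_n\ge\epsilon\}\to0$ for each $\epsilon>0$, uniformly in $g$;
- *weakly excludable* if II has strategies, one for each $n$, for which $\operatorname{Prob}\{\delta_n<d\}\to0$ for some $d>0$, uniformly in $f$.

In §2 we define the analog of $v(u)$ and a condition on $M$ which we call *ergodicity*. The condition holds when the payoffs carry normal noise, however small; for a set of games which is open and dense in total variation; and for totally positive payoffs from a compact set. It also holds for Blackwell's own games, written as diagonal matrices. The main results are these.

*If $M$ is ergodic, a closed set is approachable if and only if it has a nonempty closed subset satisfying Blackwell's separation condition at the points of $C$* (§3).

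*If $M$ is ergodic, every set is weakly approachable or weakly excludable. Which case occurs is decided by a deterministic game in $N$-space, built from $v$ alone, whose position is reflected at the walls of $C$* (§5).

Convex sets are treated in §4, where a criterion for permutation-invariant convex sets is obtained without ergodicity. Two examples in §6 show where the commutative theory breaks down. In an ergodic game with $N=2$, a line segment is neither approachable nor excludable. In a game with four nonrandom payoffs and $N=12$, a convex set is neither weakly approachable nor weakly excludable. Thus Blackwell's conjecture for matrix products is true for an open dense set of games, and false in general.

The closest earlier work known to us concerns either one growth rate or one player. Asarin et al. [2] introduced matrix multiplication games, and Akian, Gaubert and Marchesini [1] proved that the escape rate in such games with alternating moves has a value. Breuillard and Sert [6] proved, under an irreducibility hypothesis, that the set of values of $z_n$ available to a single player converges. Our second example shows that some such hypothesis is needed. Approachability with additive payoffs and a moving state is studied in [7], [11], [12].

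We borrow play in blocks from [11], [12], tracking of an auxiliary position from Krasovskii and Subbotin [10], and the monotonicity of normal reflection from Tanaka [14]. A different reflection of singular values, by Pitman transforms, appears in [4].

**2. The scalar games.** We write $x^{(k)}=x_1+\cdots+x_k$, so that $\kappa^{(k)}(A)=\log\|\Lambda^kA\|$. The letter $c$ denotes constants which do not depend on the strategies or on the number of plays.

A *flag* $F$ is a chain of subspaces $F_1\subset\cdots\subset F_N$ with $\dim F_k=k$. If $\omega_k$ is a unit $k$-vector representing $F_k$, define the vector $\sigma(A,F)$ by
$$\sigma^{(k)}(A,F)=\log|\Lambda^kA\,\omega_k| .$$
This is the Iwasawa cocycle; see [3]. Directly from the definitions,
$$\sigma(BA,F)=\sigma(B,AF)+\sigma(A,F),\qquad |\sigma(B,F)|\le c\,\ell(B),\qquad |\kappa(BX)-\kappa(X)|\le c\,\ell(B).$$
Since $\ell$ is subadditive, the product $B$ of the next $L$ payoffs satisfies
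$$E(\ell(B)^2\mid\text{past})\le cL^2 \tag{1}$$
under all strategies. In particular $E|z_n|^2\le c$.

If $X=UDU'$, with $U,U'$ orthogonal and $D$ diagonal with decreasing positive entries, the flag spanned by the successive columns of $U$ is a *singular flag* of $X$. The next lemma is the basis of everything that follows. It says that $\kappa$ moves by $\sigma$, apart from a push away from the walls of $C$, and that the push hardly increases the distance to any point of $C$.

**Lemma 1.** *Let $F$ be a singular flag of $X$. For every invertible $B$, every $y\in C$ and every vector $w$,*
$$|\kappa(BX)-y-w|^2\le|\kappa(X)-y|^2+2\big(\kappa(X)-y,\ \sigma(B,F)-w\big)+c\,(1+\ell(B)+|w|)^2 .$$

*Proof.* Put $x=\kappa(X)$, $\tau=\kappa(BX)-x-\sigma(B,F)$ and $a=2N\ell(B)$. Taking determinants gives $\tau^{(N)}=0$. For $k<N$ let $\gamma_k=x_k-x_{k+1}$. The two largest singular values of $\Lambda^kX$ are $\exp x^{(k)}$ and $\exp(x^{(k)}-\gamma_k)$, and $\omega_k$ is a left singular vector for the first. Hence
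$$|\Lambda^kB\,\omega_k|\ \le\ e^{-x^{(k)}}\|\Lambda^k(BX)\|\ \le\ |\Lambda^kB\,\omega_k|+e^{-\gamma_k}\|\Lambda^kB\| .$$
Since $\|\Lambda^kB\|\le e^a|\Lambda^kB\,\omega_k|$, this gives
$$0\le\tau^{(k)}\le\log(1+e^{a-\gamma_k}). \tag{2}$$
If $\gamma_k\le a$, then $\gamma_k\tau^{(k)}\le a(a+1)$. If $\gamma_k>a$, then $\gamma_k\tau^{(k)}\le\gamma_ke^{a-\gamma_k}\le a+1$. Summing by parts and using $y\in C$, we obtain
$$(x-y,\tau)=\sum_{k<N}\tau^{(k)}\big(\gamma_k-(y_k-y_{k+1})\big)\le N(a+1)^2 .$$
The left side of the asserted inequality equals
$$|x-y|^2+2(x-y,\ \sigma(B,F)+\tau-w)+|\kappa(BX)-x-w|^2,$$
and the lemma follows.

Let $\Gamma$ be the semigroup generated by the identity and the supports of the $m(i,j)$. Fix a closed set $\Phi$ of flags which $\Gamma$ maps into itself and which contains a singular flag of each element of $\Gamma$. The set of all flags always qualifies. Singular flags will always be chosen in $\Phi$. All choices made below are from nonempty compact sets with closed graph, or are optimal strategies in finite games with Borel entries, so they can be made Borel.

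For $F\in\Phi$, let $G_n(u,F)$ be the game of $n$ plays in which II pays I the amount $(u,\sigma(X_n,F))$. By the cocycle identity and backward induction, both players have optimal strategies, and the value is given by $v_0=0$ and
$$v_{n+1}(u,F)=\operatorname{val}\Big\|\int\big[(u,\sigma(A,F))+v_n(u,AF)\big]\,dm(i,j)(A)\Big\| . \tag{3}$$
The functions $v_n/n$ are continuous, and are positively homogeneous and uniformly Lipschitz in $u$. By (3), $\min_\Phi v_n$ is superadditive in $n$ and $\max_\Phi v_n$ is subadditive. We define
$$v(u)=\lim_n\ \frac1n\min_{F\in\Phi}v_n(u,F).$$
The convergence is uniform on $|u|=1$, so there are numbers $\epsilon_n\to0$ with
$$v_n(u,F)\ge n\big(v(u)-\epsilon_n|u|\big). \tag{4}$$

We call $M$ *ergodic* if $\Phi$ can be chosen so that $\max_\Phi v_n-\min_\Phi v_n=o(n)$ for each $u$. In that case we use such a $\Phi$, and we may suppose also that
$$v_n(u,F)\le n\big(v(u)+\epsilon_n|u|\big). \tag{5}$$

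Call a distribution of $A$ *isotropic* if it is unchanged by left multiplication by orthogonal matrices. Then $AF$ is uniformly distributed for every $F$. Call it *mixing* if, for some $\theta<1$, the laws of $AF$ and $AF'$ differ by at most $\theta$ on every event, for all flags $F,F'$.

**Lemma 2.** *$M$ is ergodic, with $\epsilon_n=O(1/n)$, in each of the following cases.*

(i) *Every $m(i,j)$ is mixing.*

(ii) *Some row and some column of $M$ consist of isotropic distributions.*

(iii) *The payoffs lie in a compact set of matrices all of whose minors are positive.*

(iv) *The payoffs are diagonal, with decreasing positive entries.*

*Proof.* Let $o_n=\max_\Phi v_n-\min_\Phi v_n$. It suffices to show that $o_n\le c|u|$, for then superadditivity and subadditivity give $\min_\Phi v_n\le nv\le\max_\Phi v_n$.

In (i) and (ii) let $\Phi$ be the set of all flags. In (i), (3) gives $o_{n+1}\le c|u|+\theta o_n$. In (ii), the given row and column show that $v_{n+1}(u,F)$ is within $c|u|$ of the uniform average of $v_n(u,\cdot)$.

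In (iii) let $\Phi$ consist of the flags for which each $\omega_k$ can be taken with nonnegative coordinates. It is invariant, and it contains the required singular flags by Perron's theorem applied to $\Lambda^k(XX^T)$. The coordinates of $\Lambda^kA_1\omega_k$ lie between two positive constants, and the later factors have positive entries. Hence $|\sigma(X_n,F)-\sigma(X_n,F')|\le c$ for all $F,F'\in\Phi$.

In (iv) let $\Phi$ consist of the coordinate flag alone. This completes the proof.

A distribution which dominates a positive multiple of an isotropic one is mixing. This applies to a fixed matrix plus a matrix of independent normal variables of any positive variance. It also shows that mixing distributions are dense in total variation, and the defining condition is clearly open.

A bounded vector payoff $x$ may be written as the diagonal matrix with entries $\exp(x_k-kb)$, with $b$ a large constant. This is case (iv), and $z_n$ is then a translate of the average payoff. So Theorems 1, 2 and 4 below contain the approachability criteria of [5], [9], [13] and the theorem of [15].

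**3. A criterion for approachability.** Say that a nonempty closed set $K\subset C$ satisfies *condition* (B) if every $x\in C\setminus K$ has a nearest point $y\in K$ with
$$v(y-x)\ge(y-x,\,y).$$
Nothing is required at points $x$ outside $C$.

**Theorem 1.** *For every $M$, a set $K$ satisfying* (B) *is approachable.*

*Proof.* Divide the plays into blocks of lengths $1,2,3,\dots$, so that block $b$ ends at $n_b=b(b+1)/2$. At that time let $x=z_{n_b}$, and let $F$ be a singular flag of $X_{n_b}$. Let $y$ be given by (B), with $y=x$ if $x\in K$, and put $u=y-x$. In the next block, of length $L=b+1$, I plays optimally in $G_L(u,F)$. Let $B$ be the product of the payoffs of that block.

Fix $\eta>0$, and consider only $b$ so large that $\epsilon_L\le\eta$. Put $d_b=(|u|-\eta)^+$, and let $y'$ be the point of the segment $xy$ at distance $d_b$ from $x$. Then $y'$ is in $C$, it is within $\eta$ of $K$, and $|y'|\le2|x|+c$. If $d_b>0$, then (4) and (B) give
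$$E\big((u,\sigma(B,F))\mid\text{past}\big)\ge L\big((u,y)-\eta|u|\big)=L(u,y').$$
Thus, whether or not $d_b>0$, the conditional expectation of $(x-y',\sigma(B,F)-Ly')$ is at most $0$. Also $d_{b+1}\le|z_{n_{b+1}}-y'|$. Lemma 1, applied to the point $n_by'$ and the vector $Ly'$, together with (1), yields
$$E(n_{b+1}^2d_{b+1}^2\mid\text{past})\le n_b^2d_b^2+cb^2(1+|x|^2). \tag{6}$$

Summing (6) gives $Ed_b^2\le c_\eta/b$. Dividing (6) by $n_{b+1}^2$ gives
$$E(d_{b+1}^2\mid\text{past})\le d_b^2+c(1+|x|^2)/b^2 .$$
By stopping at the first $b\ge b_1$ with $d_b\ge\eta$, we obtain
$$\operatorname{Prob}\{d_b\ge\eta\text{ for some }b\ge b_1\}\le\eta^{-2}\Big(Ed_{b_1}^2+\sum_{b\ge b_1}c/b^2\Big)\le c'_\eta/b_1 .$$

Within the block, $|z_n-z_{n_b}|$ is at most $\big(c\sum\ell(A_t)+L|x|\big)/n_b$, the sum being taken over the block. This bound has second moment at most $c/b^2$. By Chebyshev's inequality, the probability that it exceeds $\eta$ in some block after $b_1$ is at most $c/(\eta^2b_1)$. Outside these two events, $z_n$ is within $3\eta$ of $K$ for all $n\ge n_{b_1}$. The estimates do not depend on $g$, which proves the theorem.

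**Theorem 2.** *If $M$ is ergodic, a closed set $S\subset C$ is approachable if and only if it contains a set satisfying* (B).

*Proof.* Sufficiency is Theorem 1. Suppose that $S$ is approachable.

For $X\in\Gamma$, consider the game which starts at time $n$ from the product $X$, and in which II maximizes the probability that $\delta_t>\epsilon$ for some $t$ with $n\le t\le T$. Its value, found by backward induction, increases with $T$ to a Borel function $P_\epsilon(n,X)$. This function equals $1$ if $\kappa(X)/n$ is farther than $\epsilon$ from $S$. Otherwise, by monotone convergence, it equals the value of the one-play game with payoff $P_\epsilon(n+1,AX)$ to II. Hence I has a strategy under which $P_\epsilon(t,X_t)$ is a supermartingale.

Let $K$ be the set of points $y$ for which there are sequences $n_k\to\infty$, $e_k\downarrow0$ and $Y_k\in\Gamma$ with
$$\kappa(Y_k)/n_k\to y,\qquad P_{e_k}(n_k,Y_k)\to0 . \tag{7}$$
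Then $K$ is closed and $K\subset S$.

To see that $K$ is nonempty, let I use his approaching strategy. Let II use a fixed strategy up to time $n$, and then an optimal strategy for the horizon $T$. Letting $T\to\infty$, we find that $EP_\epsilon(n,X_n)\le\epsilon$ for large $n$. Since $E|z_n|\le c$, some outcome has $P_\epsilon(n,X_n)\le3\epsilon$ and $|z_n|\le3c$. A limit of such outcomes, as $\epsilon\to0$, is in $K$.

Now let $x\in C\setminus K$, let $y$ be a nearest point of $K$, and put $u=y-x$. Suppose that
$$\gamma=(u,y)-v(u)>0 .$$
Take sequences as in (7), fix a small $\eta>0$, and put $L=\lfloor\eta n_k\rfloor$. Starting from $Y_k$ at time $n_k$, let II play optimally in $G_L(u,F)$, where $F$ is a singular flag of $Y_k$. Let I use his supermartingale strategy for $P_{e_k}$. Denote the product after these $L$ plays by $Y_k'$, and put $x_k'=\kappa(Y_k')/(n_k+L)$.

Apply Lemma 1 to the point $n_kx$ and the vector $Lx$, and divide by $n_k^2$. Using (5), we get
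$$\begin{aligned}(1+\eta)^2\limsup_kE|x_k'-x|^2&\le|u|^2+2\eta\big(v(u)-(u,x)\big)+c\eta^2\\&=(1+2\eta)|u|^2-2\eta\gamma+c\eta^2 .\end{aligned}$$
For small $\eta$ it follows that $\limsup E|x_k'-x|^2<|u|^2$. Hence there are $\rho<|u|$ and $p>0$ such that $|x_k'-x|\le\rho$ with probability at least $p$, for all large $k$.

On the other hand $EP_{e_k}(n_k+L,Y_k')\to0$. We can therefore choose outcomes with $|x_k'-x|\le\rho$ and $P_{e_k}(n_k+L,Y'_k)\to0$. A limit point of these $x_k'$ lies in $K$ and is nearer to $x$ than $y$ is. This contradiction shows that $K$ satisfies (B).

**4. Convex targets.**

**Theorem 3.** (a) *Let $M$ be arbitrary, and let $T$ be a nonempty closed convex set invariant under permutations of the coordinates. Then $T\cap C$ is approachable if and only if*
$$v(u)\ge\inf_{x\in T}(u,x)\qquad\text{whenever }u_1\le\cdots\le u_N .$$

(b) *Let $M$ be ergodic, and let $S$ be a compact convex subset of the interior of $C$. Then $S$ is approachable if and only if*
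$$v(u)\ge\min_{x\in S}(u,x)\qquad\text{for all }u .$$

*Proof.* (a) Let $x\in C$, let $y$ be its nearest point in $T$, and let $\alpha$ be the vector with $(\alpha,x)=x_k-x_{k+1}$. Exchanging two coordinates of $y$ gives the point $y-(\alpha,y)\alpha$ of $T$, so that $(\alpha,y)(\alpha,x-y)\ge0$. The sum of these two factors is nonnegative, hence so is each. Thus $y\in C$, and $u=y-x$ has increasing coordinates. Since $(u,y)=\inf_T(u,\cdot)$, the stated condition implies (B) for $T\cap C$.

Conversely, $\sigma^{(k)}\le\kappa^{(k)}$, with equality for $k=N$. For $u$ with increasing coordinates, summation by parts therefore gives
$$(u,\sigma(X_n,F))\ge(u,\kappa(X_n))\ge n\big(\inf_T(u,\cdot)-|u|\delta_n\big).$$
Under an approaching strategy $E\delta_n\to0$ uniformly in $g$, because $E\delta_n^2$ is bounded. The condition follows.

(b) The condition implies (B) for $S$. Conversely, if $S$ is approachable, it contains a set $K$ satisfying (B), by Theorem 2. Given $u\ne0$, let $y$ minimize $(u,\cdot)$ on $K$. For small $t>0$ the point $y-tu$ is in $C$, and $y$ is its only nearest point in $K$. Hence $v(u)\ge(u,y)\ge\min_S(u,\cdot)$.

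**5. Weak approachability.** In this section $M$ is ergodic. Choose $R$ so that $\int|\sigma(A,F)|\,dm(i,j)\le R$ for all $i,j,F$, and put
$$D(u)=\{w:\ |w|\le R,\ (u,w)\ge v(u)\}.$$
For any two vectors $u,u'$,
$$\text{there is a }w\in D(u)\text{ with }(u',w)\le v(u'). \tag{8}$$
Indeed, let I play optimally in $G_n(u,F)$ while II plays optimally in $G_n(u',F)$. By (4) and (5), any limit point of $E\sigma(X_n,F)/n$ will serve.

Let $\Pi$ be the nearest-point projection onto $C$, and let $\varphi$ be a function on $C$ with Lipschitz constant $1$. The *reflected game* of $k$ rounds starts at $y=0$. In each round I names a vector $u$, II selects $w\in D(u)$, and $y$ is replaced by $\Pi(y+w/k)$. At the end I receives $\varphi(y)$. The value with $t$ rounds remaining is given by
$$V^k_0=\varphi,\qquad V^k_t(y)=\sup_u\ \min_{w\in D(u)}V^k_{t-1}\big(\Pi(y+w/k)\big).$$
All these functions have Lipschitz constant $1$.

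**Theorem 4.** *Let $M$ be ergodic. Then $V_k^k(0)$ converges to a limit $V$. Put $\eta_n=n^{-1/3}+\epsilon_{\lfloor n^{1/3}\rfloor}$. For each $n$, I has a strategy ensuring, against every $g$,*
$$E\big[(V-\varphi(z_n))^+\big]^2\le c\,\eta_n^2,$$
*and II has a strategy ensuring, against every $f$,*
$$E\big[(\varphi(z_n)-V)^+\big]^2\le c\,\eta_n^2 .$$
*In the cases of Lemma 2, $\eta_n=O(n^{-1/3})$.*

*Proof.* Suppose first that $n=kL$, and divide the plays into $k$ blocks of length $L$. Each player keeps a position $y$ of the reflected game, initially $0$. Consider the beginning of a block, with $t$ blocks remaining. Let $X$ be the current product, $F$ a singular flag of $X$, and $x=\kappa(X)/n$.

Player I puts $u'=y-x$ and chooses $w$ with
$$|w|\le R,\qquad (u',w)\le v(u'),\qquad V^k_{t-1}(\Pi(y+w/k))\ge V^k_t(y).$$
Such a $w$ exists by (8), applied to nearly optimal vectors $u$, and compactness. During the block he plays optimally in $G_L(u',F)$.

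Player II puts $u'=x-y$ and chooses $w\in D(u')$ with
$$V^k_{t-1}(\Pi(y+w/k))\le V^k_t(y),$$
which is possible by the definition of $V_t^k$. During the block he plays optimally in $G_L(u',F)$.

Each player then replaces his position by $y'=\Pi(y+w/k)$. Thus the final position of I satisfies $\varphi(y)\ge V_k^k(0)$, and that of II satisfies $\varphi(y)\le V^k_k(0)$, whatever the opponent does.

We show that each player's position stays near $x$. Let $B$ be the product of the payoffs of the block, and let $x'=\kappa(BX)/n$. By (4) for I, and by (5) for II,
$$E\big((x-y,\ \sigma(B,F)-Lw)\mid\text{past}\big)\le L\epsilon_L|x-y| .$$
Since $x'\in C$, we have $|x'-y'|\le|x'-y-w/k|$. Lemma 1, applied to the point $ny$ and the vector $Lw$, now gives
$$\begin{aligned}E(|x'-y'|^2\mid\text{past})&\le|x-y|^2+\frac{2\epsilon_L|x-y|}{k}+\frac c{k^2}\\&\le\Big(1+\frac1k\Big)|x-y|^2+\frac{\epsilon_L^2}k+\frac c{k^2}.\end{aligned}$$
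After $k$ blocks, therefore,
$$E|z_n-y|^2\le c\,(\epsilon_L^2+1/k). \tag{9}$$

Let I use $k$ blocks and II use $k'$ blocks, and let $n\to\infty$ through multiples of $kk'$. From (9),
$$V_k^k(0)\le V_{k'}^{k'}(0)+c\,(k^{-1/2}+k'^{-1/2}).$$
This holds for all $k,k'$. Hence the limit $V$ exists, and $|V_k^k(0)-V|\le ck^{-1/2}$.

For general $n$ take $L=\lfloor n^{1/3}\rfloor$ and $k=\lfloor n/L\rfloor$, and play arbitrarily after time $kL$. By (1), $E|z_n-z_{kL}|^2\le c(L/n)^2$. Together with (9), this proves the theorem.

**Corollary.** *If $M$ is ergodic, every set $S$ is weakly approachable or weakly excludable.*

*Proof.* Let $-\varphi$ be the distance to $S$, so that $V\le0$. By Theorem 4, $S$ is weakly approachable if $V=0$. If $V<0$, it is weakly excludable with $d=|V|/2$.

**6. Two examples.** For additive payoffs, every convex set is approachable or excludable [5]. The first example shows that reflection destroys this alternative, even for a set which does not touch the walls.

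*Example 1.* Let $N=2$, $r=2$, $s=4$, and use the coordinates
$$a(x)=(x_1+x_2)/2,\qquad b(x)=(x_1-x_2)/2 .$$
Let $D$ be the diagonal matrix with entries $1/2$ and $2$, and let $R_j$ be the rotation through $j\pi/4$. Let $U,U'$ be independent uniformly distributed orthogonal matrices. Take for $m(1,j)$ the law of $UDR_j$, and for $m(2,j)$ the law of $e\,UDU'$, where $e=\exp 1$. All entries are isotropic, so $M$ is ergodic.

In row 2 we have $a(\sigma)=1$, and the law of $b(\sigma)$ does not depend on the flag or on $j$. Its mean is
$$\lambda=\frac1{2\pi}\int_0^{2\pi}\tfrac12\log\big(\tfrac14\cos^2\theta+4\sin^2\theta\big)\,d\theta=\log\tfrac54>0 .$$
In row 1 we have $a(\sigma)=0$. Here II can choose $j$ so that $R_jF_1$ is within $\pi/8$ of the first axis. Since $\frac14+4\sin^2(\pi/8)<1$, he ensures $b(\sigma)\le-\mu$ for a constant $\mu>0$.

Let $S$ be the segment $a=\frac12$, $\lambda/2\le b\le\log2$, and define $u$ by $(u,x)=b(x)-(\lambda+\mu)a(x)$. The choice of $j$ just described holds the expectation of $(u,\sigma)$ to at most $-\mu$ at every play, in either row. Thus
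$$v(u)\le-\mu<-\mu/2=\min_S(u,\cdot),$$
and $S$ is not approachable, by Theorem 3(b).

Now let I use row 1 in the first half of $n$ plays and row 2 in the second. Then $a(z_n)\to\frac12$ and $b(z_n)\le\log2$. By the left inequality in (2), $b(\kappa(X_n))$ is at least the sum of the increments $b(\sigma)$ over the second half, starting from a singular flag at the midpoint. These increments are independent and identically distributed, with mean $\lambda$. Hence $S$ is weakly approachable, and so it is not excludable.

The second example shows that ergodicity cannot be dropped from the Corollary.

**Theorem 5.** *For $N=12$ there is a game with $r=4$, $s=1$ and nonrandom payoffs in which some closed convex set is neither weakly approachable nor weakly excludable.*

*Proof.* Write $[\,\cdot\,]$ for the indicator of a statement. For $i=1,2,3,4$ define five invertible matrices as follows, all unspecified entries being zero.

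- $B_1(i)=2^{[i=1]}$ and $B_2(i)=2^{[i=4]}$ are of order 1.
- $B_3(i)$ is of order 3. Its diagonal is $2^{[i=1]},2^{[i=2]},2^{[i=4]}$, and its entries $(2,1)$ and $(3,2)$ equal 1.
- $B_4(i)$ is of order 5, with rows and columns numbered $0,\dots,4$. Its diagonal is $2^{[i=1]},1,1,1,2^{[i=4]}$. For $k=1,2,3$, its entry $(k,0)$ is $[i>k]$ and its entry $(4,k)$ is $[i\le k]$.
- $B_5(i)=\begin{pmatrix}\alpha&\beta\\0&1\end{pmatrix}$, where $t\mapsto\alpha t+\beta$ is the map $t/2$, $t+1$, $t/4$, $2t-1$ for $i=1,2,3,4$ respectively.

Choose $Q$ so that all singular values of these matrices lie strictly between $Q^{-1/2}$ and $Q^{1/2}$. The payoff in row $i$ is the direct sum of the matrices $Q^{-k}B_k(i)$, $k=1,\dots,5$.

A sequence of $n$ choices is a word $i_1\cdots i_n$. Put
$$h_k=\log_2\|B_k(i_n)\cdots B_k(i_1)\| .$$
The singular values of the five blocks of $X_n$ occupy disjoint ranges. Hence $h_1/n,\dots,h_5/n$ are fixed affine functions of the coordinates numbered $1,2,3,6,11$ of $z_n$. Let $S$ be the closed convex subset of $C$ on which these functions take the values
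$$\tfrac13,\quad\tfrac13,\quad1,\quad\tfrac13,\quad0. \tag{10}$$

The matrices $B_3,B_4$ are lower triangular, with entries $0$, $1$ or $2$. An entry of a product is thus a sum over nondecreasing paths of indices, and the number of such paths is polynomial in $n$. Up to $O(\log n)$, therefore, $h_3$ and $h_4$ are the largest numbers of factors 2 on a path of nonzero weight.

*First let $n=3L+k$, where $L=4^k$.* Use the word $1^L2^L3^k4^L$, exponents denoting repetition. Then $h_1=h_2=L$ and $h_3=3L+O(\log n)$. In the fourth block, a path from index 0 to index 4 requires a letter followed later by a smaller one. There is no such pair, so $h_4=L+O(\log n)$. The composed affine map is $t\mapsto4^{-k}t+1$, so $h_5=O(1)$. Thus $\delta_n\to0$ along these $n$, and $S$ is not weakly excludable.

*Now let $n=6\cdot4^m$.* Let $\delta>0$ be small and $m$ large. Suppose that some word gives ratios $h_k/n$ within $\delta$ of (10). The constants implied by $O$ below are absolute.

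The condition on $h_3$ shows that the word differs in $O(\delta n)$ places from a word of the form $1^p2^q4^{p'}$. The conditions on $h_1,h_2$ then show that it differs in $O(\delta n)$ places from $1^{n/3}2^{n/3}4^{n/3}$.

Suppose that $i_t>i_{t+1}$. In the fourth block there is a path which stays at index 0 before time $t$, moves to index $i_{t+1}$ at time $t$, and moves to index 4 at time $t+1$. It collects a factor 2 for each earlier letter 1 and each later letter 4. Hence
$$h_4\ge n/3+\min(t,\ n-t,\ n/3)-O(\delta n).$$
So $t$ is within $O(\delta n)$ of an end of the word. Apart from initial and final segments of length $O(\delta n)$, the word is therefore
$$1^p2^q3^k4^{p'},\qquad p,\ q,\ p'=n/3+O(\delta n).$$

Follow the image $t$ of the point $0$ under the affine maps. Each map changes $1+|t|$ by a factor between $1/4$ and $4$. After the initial segment and the letters $1^p$ we thus have $|t|\le1$. After $2^q$, the number $t$ lies between $\frac32\cdot4^m$ and $3\cdot4^m$. After $3^k$, whatever $k$ may be, either $t\ge\frac32$ or $t\le\frac34$. Each letter 4 doubles $|t-1|$, so at the end of the word
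$$|t|\ge2^{\,n/3-O(\delta n)} .$$
This $t$ is an entry of the fifth product, which contradicts $h_5\le\delta n$ when $\delta$ is small. Hence $\delta_n$ is bounded below along these $n$, for all words, and $S$ is not weakly approachable. This completes the proof.

In this example the sets of attainable values of $z_n$ do not converge in the Hausdorff metric. Irreducibility restores convergence for one player [6], but it does not restore Blackwell's conjecture for two. To see this, duplicate the column, duplicate one row, and replace the entry where the two copies meet by an arbitrary distribution, for instance a normal one. Each player can avoid that entry, so both halves of the proof remain valid.

We do not know the least $N$ for which the conjecture fails. In particular, we do not know whether it holds for every game with $N=2$.
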